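\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\lcen}{\ell^{\star,\mathrm{cen}}}
\newcommand{\ldec}{\ell^{\star,\mathrm{dec}}}
\newcommand{\Lcen}{L^{\mathrm{cen}}}
\newcommand{\Ldec}{L^{\mathrm{dec}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{The Cost of Decentralization in Every Complete--$S$ Pliable Index Coding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Pliable Index CODing, PICOD$(t)$, each user knows some of $m$ messages, and the users broadcast to one another until each has learned any $t$ new ones. The complete--$S$ problem has one user for every set of messages whose size lies in $S$. For consecutive and complement-consecutive $S$, Liu and Tuninetti showed that the optimal code-length is the same as with a central transmitter unless $S=\{m-t\}$, and they asked whether this is true for all $S$. We prove that it is, with no restriction to linear codes; only $S=\{0\}$, where no user has anything to send, is excluded. The proof does not evaluate the centralized optimum. It converts an arbitrary centralized code into a decentralized one. When $|S|\geq2$, converting a zero-error code for $\kappa$-bit messages adds at most $\log_2(2m\kappa)$ bits, and converting a linear code adds nothing. Both statements remain true if arbitrary users with at most $\max S$ messages join the system. The main tool is a classification of certain set systems with two forbidden intersection conditions. It also gives the optimal code-length explicitly when $m=2\max S+t-1$.
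\end{abstract}

\section{Introduction}

\subsection{Motivation}
In Index Coding (IC)~\cite{BBJK}, a transmitter that holds $m$ messages broadcasts to users that already know some of them, and each user asks for specified messages. In Pliable Index CODing, or PICOD$(t)$~\cite{BF}, a user accepts any $t$ messages that are new to it. Liu and Tuninetti~\cite{LTdec} introduced the \emph{decentralized} PICOD$(t)$ as a model for peer-to-peer networks. There the transmitter is removed, and every transmission must be computed by a user from its own side information.

A central transmitter can send whatever the users would have sent, so removing it cannot shorten the code. We ask how much it lengthens the code. The main test case is the \emph{complete--$S$} problem, whose side information sets are all the subsets of $[m]$ with size in a given set $S$. These are exactly the problems that are invariant under relabeling of the messages.

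\subsection{Past Work}
The centralized complete--$S$ problem was solved in~\cite{LTcen} for several families of $S$. For the \emph{consecutive} set $S=[s_{\min}:s_{\max}]$ the optimal code-length is $\min\{s_{\max}+t,m-s_{\min}\}$. For the \emph{complement-consecutive} set $S=[0:m-t]\setminus[s_{\min}:s_{\max}]$, with $0<s_{\min}\leq s_{\max}<m-t$, it is $\min\{m,|S|+2t-2\}$. If $m\geq2\max S+t$, it is $\max S+t$. Ong et al.~\cite{OVSK} review the centralized problem and give converse bounds in terms of the absent users.

In~\cite{LTdec}, decentralized codes were built that meet the first two formulas. The only exception is $S=\{m-t\}$, where the length rises from $t$ to $nt/(n-1)$ with $n=\binom mt$ users. That paper reports the same behavior for the other cases solved in~\cite{LTcen}, and asks whether it extends to every $S$~\cite[Sec.~III, Remark~4]{LTdec}. Later work on the decentralized problem has considered security constraints and side information made of consecutive messages~\cite{LTsec,KHKPR,PBKS}. To our knowledge the question has remained open. For fixed demands, Porter and Wootters~\cite{PW} showed that a centralized linear code can be decentralized at no more than twice its length.

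We use two existing techniques. The first is the passage from an index code to a set of message tuples that share a codeword, and back by covering the message space with translates of that set. See Alon et al.~\cite{AHLSW} and Mazumdar~\cite{Maz}, Shanmugam and Dimakis~\cite{SD} for linear codes, and Langberg and Effros~\cite{LE} for the removal of decoding errors. The second is an intersection theorem of Frankl and Katona~\cite{FK}, together with its application by Frankl and F\"uredi~\cite{FF} to intersection-closed families that avoid one size; see also~\cite[Lemma~28]{Kup}. The same intersection theorem drives the PICOD converse of Liu and Tuninetti~\cite[Claim~4]{LTitw}.

\subsection{Contributions}
We answer the question of~\cite{LTdec} affirmatively. \emph{For every $S$ other than $\{0\}$ and $\{m-t\}$, the decentralized and centralized complete--$S$ PICOD$(t)$ have the same optimal code-length.}

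The approach of~\cite{LTdec} needs the value of the centralized optimum, which is not available for general $S$. We start instead from an arbitrary, possibly nonlinear, centralized code. There are two new steps. First, suppose that the codeword and a set of fewer than $\max S$ messages determine all the messages. We show that the users can then simulate the transmitter without interaction. Second, we show that if $|S|\geq2$ and there is no such set, the code can be replaced by uncoded messages or by sums of disjoint pairs of messages. This step rests on a classification of set systems just outside the range of the Frankl--Katona theorem.

The argument uses only two sizes of side information sets, so it covers many problems that are not complete--$S$. It also sharpens the converse bound of~\cite{LTcen}.

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states three theorems. They are proved in Sections~\ref{sec:layers}, \ref{sec:complete} and~\ref{sec:converse}. Section~\ref{sec:conclusion} lists what is left open.

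\subsection{Notation}
We write $[a:b]$ for the set of integers from $a$ to $b$, and $[b]$ for $[1:b]$. If $w$ is a tuple and $A$ a set of indices, then $w_A:=(w_i)_{i\in A}$. If $C$ is a set of tuples, then $C_A:=\{c_A:c\in C\}$. The symbol $\log$ denotes the logarithm to base two.

\section{System Model}
\label{sec:model}

A PICOD$(t)$ problem, with $t\geq1$, and its codes are specified as follows.
(i) The messages $w=(w_1,\dots,w_m)$ are independent and uniform on $\Sigma=\F_2^\kappa$.
(ii) The users form a family $\cA$ of $n$ distinct subsets of $[m]$, each of size at most $m-t$. User $A$ knows $w_A$.
(iii) A code assigns to each user a \emph{desired set} $D_A\subseteq[m]\setminus A$ of size $t$.
(iv) In a \emph{centralized} code of $L$ bits, the codeword $x\in\{0,1\}^L$ is any function of $w$. In a \emph{decentralized} code, each user $A$ broadcasts $L_A$ bits that are a function of $w_A$. The codeword $x$ is their concatenation, and $L=\sum_AL_A$.
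(v) User $A$ estimates $w_{D_A}$ from $(x,w_A)$. The \emph{error probability} is the probability that at least one user is wrong.

For $\epsilon\in[0,1)$, let $\Lcen(\kappa,\epsilon)$ and $\Ldec(\kappa,\epsilon)$ be the least $L$ of a centralized and of a decentralized code with error probability at most $\epsilon$. The optimal code-lengths are
\begin{align*}
\lcen&:=\liminf_{\kappa\to\infty}\Lcen(\kappa,\epsilon)/\kappa,\\
\ldec&:=\liminf_{\kappa\to\infty}\Ldec(\kappa,\epsilon)/\kappa.
\end{align*}
Clearly $\lcen\leq\ldec$. Our results hold for every fixed $\epsilon\in[0,1)$. For $\epsilon=0$ each limit equals the infimum over $\kappa$, since a code can be repeated.

In a \emph{linear code} with parameters $(q,f)$, the message alphabet is $\Sigma=\F_q^f$, the encoders are $\F_q$-linear, and the error probability is zero. Its length is counted in symbols of $\F_q$. Scalar linear codes have $f=1$.

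We say that \emph{layer $s$ is complete} if $\cA$ contains every $s$-subset of $[m]$. For a nonempty $S\subseteq[0:m-t]$, the complete--$S$ problem has $\cA=\{A\subseteq[m]:|A|\in S\}$. As in~\cite{LTdec}, we exclude $S=\{0\}$, where the only user knows nothing.

\section{Main Results}
\label{sec:results}

The first theorem is the general conversion. The second is the answer to the question of~\cite{LTdec}.

\begin{thm}[complete layers]
\label{thm:layers}
Consider a PICOD$(t)$ with $m$ messages in which a layer $s\geq1$ is complete. Assume that
\begin{equation}
\label{eq:hyp}
\max_{A\in\cA}|A|=s\qquad\text{or}\qquad m<2s+t.
\end{equation}

(a) If some layer $\sigma<s$ is also complete, then for all $\kappa\geq1$ and $\epsilon\in[0,1)$,
\begin{equation}
\label{eq:finite}
\Ldec(\kappa,0)\leq\Lcen(\kappa,\epsilon)+\log\frac{2m\kappa}{1-\epsilon}.
\end{equation}
In particular, $\ldec=\lcen$. Moreover, for every centralized linear code there is a decentralized linear code with the same $(q,f)$ and no greater length.

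(b) Without a second complete layer, we still have $\ldec\leq\lcen+1$.
\end{thm}

\begin{thm}[every complete--$S$ problem]
\label{thm:complete}
Let $S\subseteq[0:m-t]$ be nonempty with $S\neq\{0\}$. The complete--$S$ PICOD$(t)$ with $m$ messages satisfies
\begin{equation}
\label{eq:complete}
\ldec=\begin{cases}
\dfrac{\binom mt}{\binom mt-1}\,t,& S=\{m-t\},\\[3mm]
\lcen,&\text{otherwise.}
\end{cases}
\end{equation}
\end{thm}

\begin{thm}[converse]
\label{thm:converse}
Consider the complete--$S$ PICOD$(t)$ with $m$ messages, $|S|\geq2$ and $s=\max S$. If $t=1$, $m=2s$ and all elements of $S$ are odd, then $\ldec=\lcen=s$. In all other cases,
\begin{equation}
\label{eq:converse}
\ldec=\lcen\geq\min\{s+t,\ m-s+1\},
\end{equation}
with equality if $m\geq2s+t-1$.
\end{thm}

We comment on these statements before proving them.
\begin{enumerate}
\item Theorems~1 and~2 of~\cite{LTdec} follow by inserting the formulas of~\cite{LTcen} into~\eqref{eq:complete}. More generally, for $S\neq\{0\},\{m-t\}$, every achievability bound for the centralized problem now holds for the decentralized one. Theorem~\ref{thm:complete} does not give a formula for $\lcen$ itself.

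\item For $S\neq\{0\}$, we have $\lcen=t$ exactly when $S=\{m-t\}$. This follows from Theorem~\ref{thm:converse} and the value $\min\{s+t,m-s\}$ for $S=\{s\}$. So the dichotomy holds in the form proposed in~\cite{LTdec}: $\ldec=\frac n{n-1}t$ if $\lcen=t$, and $\ldec=\lcen$ otherwise.

\item In one complement-consecutive case, the scheme of~\cite{LTdec} has a user encode messages that it has just decoded. All our encoders use only the initial side information.

\item In Theorem~\ref{thm:layers}, the users outside the complete layers are arbitrary subject to~\eqref{eq:hyp}. The problem $S=\{m-t\}$ shows that part~(a) needs the second layer. The constant in part~(b) is best possible, since $S=\{1\}$ with $m=t+1$ has $\lcen=t$ and $\ldec=t+1$.

\item Layer $s$ alone gives the bound $\min\{s+t,m-s\}$~\cite{LTcen}. Theorem~\ref{thm:converse} says that any second layer raises the term $m-s$ by one, apart from a single family. This extends the range in which every $S$ is solved from $m\geq2s+t$ to $m\geq2s+t-1$. For example, with $m=6$ and $t=1$, the optimal code-length is $4$ for $S=\{0,3\}$ and $3$ for $S=\{1,3\}$.
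\end{enumerate}

\section{Proof for Theorem~\ref{thm:layers}}
\label{sec:layers}

Section~\ref{sub:keys} attaches an integer $r$ to a centralized code. Section~\ref{sub:simulate} decentralizes the code when $r<s$. Sections~\ref{sub:systems} and~\ref{sub:size} determine what can happen when $r\geq s$. The proof then splits into three cases.

\subsection{Admissible Sets and Keys}
\label{sub:keys}

Fix the desired sets. We call a nonempty set $C\subseteq\Sigma^m$ \emph{admissible} if, for all $c,c'\in C$ and $A\in\cA$,
\begin{equation}
\label{eq:admissible}
c_A=c'_A\quad\Longrightarrow\quad c_{D_A}=c'_{D_A}.
\end{equation}
These sets play the role of the storage codes in~\cite{Maz}. A set $B\subseteq[m]$ is a \emph{key} of $C$ if the map $c\mapsto c_B$ is injective on $C$. Let $r(C)$ be the smallest size of a key, and let $\rho(C):=m\kappa-\log|C|$. Since $|C|\leq2^{r(C)\kappa}$,
\begin{equation}
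\label{eq:rho}
\rho(C)\geq(m-r(C))\,\kappa.
\end{equation}
For linear codes, $C$ will be a subspace and we count in symbols. We then set $\rho(C):=mf-\dim C$, and~\eqref{eq:rho} holds with $f$ in place of $\kappa$.

\begin{lem}
\label{lem:fiber}
A centralized code of $L$ bits with error probability at most $\epsilon$ has an admissible set with $\rho(C)\leq L+\log\frac1{1-\epsilon}$. A centralized linear code of $L$ symbols has an admissible subspace with $\rho(C)\leq L$.
\end{lem}

\begin{proof}
All users decode correctly on at least $(1-\epsilon)2^{m\kappa}$ message tuples. At least a fraction $2^{-L}$ of these tuples share one codeword; let $C$ consist of them. On two tuples of $C$ that agree on $A$, user $A$ gives the same output and is right both times. This is~\eqref{eq:admissible}. For a linear code, take $C$ to be the kernel of the encoder.
\end{proof}

\subsection{Simulating the Transmitter}
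\label{sub:simulate}

The usual way to obtain a code from $C$ is to announce a translate of $C$ that contains $w$~\cite{AHLSW,Maz}. Choosing that translate requires all the messages. We choose it from the messages in a key only.

\begin{lem}
\label{lem:simulate}
Let layer $s$ be complete and let $C$ be admissible with $r(C)\leq s-1$. Then there is a zero-error decentralized code of at most $\rho(C)+\log(2m\kappa)$ bits. In the linear setting, with $C$ a subspace, there is a decentralized linear code of $\rho(C)$ symbols.
\end{lem}

\begin{proof}
Let $B$ be a key with $|B|\leq s-1$ and put $G:=\Sigma^B$. The set $C_B\subseteq G$ has $|C|$ elements. Draw
\[
N:=\left\lfloor\frac{|G|}{|C|}\ln|G|\right\rfloor+1
\]
independent uniform translates of $C_B$. The expected number of uncovered points of $G$ is at most $|G|e^{-N|C|/|G|}<1$. Hence we can fix $\tau_1,\dots,\tau_N\in G$ such that the sets $C_B+\tau_j$ cover $G$. Also,
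\begin{equation}
\label{eq:N}
N\leq\frac{|G|}{|C|}\,(1+\ln|G|)\leq\frac{|G|}{|C|}\,m\kappa.
\end{equation}

\emph{Encoding.} Let $j$ be the first index with $w_B-\tau_j\in C_B$. As $B$ is a key, there is a unique $c\in C$ with $c_B=w_B-\tau_j$. Both $j$ and the \emph{entire} tuple $c$ are functions of $w_B$. A designated user that knows $w_B$ sends $j$. For each $i\notin B$, a designated user that knows $w_{B\cup\{i\}}$ sends $w_i-c_i$. These users exist because $|B|+1\leq s$ and layer $s$ is complete.

\emph{Decoding.} Since $w_B-c_B=\tau_j$, every user now knows the whole tuple $w-c$. User $A$ computes $c_A$ from $w_A$. By~\eqref{eq:admissible}, this determines $c_{D_A}$, and hence $w_{D_A}$.

The code has $\lceil\log N\rceil+(m-|B|)\kappa$ bits. By~\eqref{eq:N}, this is at most $\rho(C)+\log(2m\kappa)$.

If $C$ is a subspace, choose a complement $T$ of $C_B$ in $G$ and write $w_B=c_B+\tau$ with $c\in C$ and $\tau\in T$. Both $c$ and $\tau$ are linear in $w_B$. Send the coordinates of $\tau$ in a basis of $T$ instead of $j$. The length is $(|B|f-\dim C)+(m-|B|)f=\rho(C)$.
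\end{proof}

\subsection{Two Lemmas on Set Systems}
\label{sub:systems}

A \emph{system} is a finite indexed family $(M_y)_{y\in B}$ of subsets of a finite set $I$ of \emph{points}. Members may be equal. Put $b:=|B|$ and $h:=|I|$. For $Y\subseteq B$ define
\[
M(Y):=\bigcap_{y\in Y}M_y,\qquad\varphi(Y):=|Y|-|M(Y)|,
\]
where $M(\emptyset):=I$. The system \emph{omits} an integer $v$ if $\varphi(Y)\neq v$ for all $Y\subseteq B$. It is a \emph{matching system} if $b=h$ and the complements $I\setminus M_y$ are the $h$ distinct singletons of $I$.

A \emph{flag} is a pair $(y,i)$ with $i\in M_y$. Let $d_i$ be the number of indices $y$ with $i\in M_y$. If no member is empty, then summing over the flags gives
\begin{equation}
\label{eq:flags}
\sum_{(y,i)}\frac1{|M_y|}=b,\qquad\sum_{(y,i)}\frac1{d_i}\leq h.
\end{equation}
The \emph{derived system} at a flag $(y,i)$ has point set $I':=M_y\setminus\{i\}$, index set $B':=\{z\neq y:i\in M_z\}$, and members $M_z\cap I'$. It has $d_i-1$ members and $|M_y|-1<h$ points. For $Y\subseteq B'$, the set $M(Y\cup\{y\})$ consists of $i$ and the intersection of $Y$ in the derived system. So the function $\varphi'$ of the derived system satisfies
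\[
\varphi'(Y)=\varphi(Y\cup\{y\}).
\]
Thus a derived system omits every value that the original system omits.

The next lemma is known~\cite{FK}, \cite[Claim~4]{LTitw}. We include its proof because the lemma after it builds on the same count.

\begin{lem}[Frankl--Katona]
\label{lem:FK}
A system omits no integer $v$ with $1\leq v\leq b-h$.
\end{lem}

\begin{proof}
Adding $v-1$ new points to $I$ and to every member lowers $\varphi$ by $v-1$ and leaves more members than points. So we may assume $v=1$ and $b>h$. We use induction on $h$. If some $M_y$ is empty, as it must be when $h=0$, then $\varphi(\{y\})=1$. Otherwise~\eqref{eq:flags} gives a flag with $d_i>|M_y|$. The derived system at this flag has more members than points, so by induction it does not omit $1$. Hence neither does the original system.
\end{proof}

The value $0$ lies just outside this range, and many systems with $b\geq h$ omit it. We show that almost none of them can also omit a value in $[1:b]$.

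\begin{lem}[two omitted values]
\label{lem:two}
Suppose that a system with $b\geq h$ omits $0$ and some $v\in[1:b]$. Then it is a matching system, $h\geq3$ is odd, and $v$ is even.
\end{lem}

\begin{proof}
We use induction on $h$. The case $h=0$ cannot occur, because $\varphi(\emptyset)=-h$. We need two facts.

(F1) \emph{No point lies in all members.} Otherwise delete such a point. This raises $\varphi$ by one and leaves more members than points. The new system omits $1$, contrary to Lemma~\ref{lem:FK}.

(F2) \emph{If $|Y|\leq v$, then $M(Y)\neq\emptyset$.} Otherwise enlarge $Y$ to exactly $v$ indices, which gives $\varphi(Y)=v$.

\emph{Step 1: there is an index $y$ such that}
\begin{equation}
\label{eq:near}
|M_y\setminus M_z|\leq1\quad\text{for all }z\in B.
\end{equation}

Suppose first that $|M_y|\leq v$ for some $y$. Assume that some $M_z$ misses two points of $M_y$. By (F1), each of the other $|M_y|-2$ points of $M_y$ is missed by some member. Together with $M_y$ and $M_z$, this gives at most $v$ members with empty intersection, contrary to (F2). So $y$ satisfies~\eqref{eq:near}.

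Suppose now that $|M_y|\geq v+1$ for all $y$. Consider any flag with $d_i\geq|M_y|$. Its derived system has at least $v$ points, has at least as many members as points, and omits $0$ and $v$. By induction it is a matching system and $v$ is even. In particular $d_i=|M_y|$. It follows that $d_i\leq|M_y|$ for every flag, and~\eqref{eq:flags} gives
\[
b=\sum_{(y,i)}\frac1{|M_y|}\leq\sum_{(y,i)}\frac1{d_i}\leq h\leq b.
\]
So $d_i=|M_y|$ for every flag. Therefore every derived system is a matching system, and $v\geq2$. Fix any $y$ and let $z\neq y$. By (F2) there is a point $i\in M_y\cap M_z$. The index $z$ belongs to the derived system at $(y,i)$, so $M_z$ misses exactly one point of $M_y$. Thus~\eqref{eq:near} holds.

\emph{Step 2: the system is a matching system.}
Take $y$ as in~\eqref{eq:near} and write $M_y=\{i_1,\dots,i_p\}$. By (F1) and~\eqref{eq:near}, for each $j\in[p]$ there is an index $z_j$ with $M_y\setminus M_{z_j}=\{i_j\}$. The indices $y,z_1,\dots,z_p$ are distinct. For $J\subseteq[p]$ put $Z_J:=\{z_j:j\in J\}$. Then $M(Z_J\cup\{y\})=\{i_j:j\notin J\}$, so
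\begin{equation}
\label{eq:chain}
\varphi(Z_J\cup\{y\})=2|J|+1-p.
\end{equation}
For $J=[p]$ the intersection is empty, so (F2) gives $v\leq p$. Since $0$ is omitted, \eqref{eq:chain} forces $p$ to be even. Then~\eqref{eq:chain} takes every odd value in $[1:p+1]$, so $v$ is even and $2\leq v\leq p$.

Suppose that $B$ has a further index $z$. By~\eqref{eq:near}, $M_z$ misses at most one of the points $i_j$. Choose $J$ of size $(v+p-2)/2$, which lies in $[1:p-1]$, so that it contains the index of that point if there is one. Adding $z$ to $Z_J\cup\{y\}$ does not change the intersection. Hence
\[
\varphi(Z_J\cup\{y,z\})=2|J|+2-p=v,
\]
a contradiction. So $b=p+1$, and $h\leq p+1$.

Suppose that $M_{z_j}\subseteq M_y$ for some $j$. Choose $J$ of size $p/2$ with $j\in J$. Then $M(Z_J)=M(Z_J\cup\{y\})$ has $p/2$ points, so $\varphi(Z_J)=0$, again a contradiction. Thus every $M_{z_j}$ has a point outside $M_y$. Since $h\leq p+1$, there is exactly one point $i_0$ outside $M_y$, and it lies in every $M_{z_j}$. The complements of $M_y,M_{z_1},\dots,M_{z_p}$ are therefore $\{i_0\},\{i_1\},\dots,\{i_p\}$. Finally, $h=p+1$ is odd and at least $3$.
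\end{proof}

\subsection{The Size of a Smallest Key}
\label{sub:size}

Part~(i) of the next lemma is the bound of~\cite{FF} (for $t=1$) and of~\cite{LTcen}, restated in terms of keys. The system in its proof is also built as in those papers. Part~(ii) is the new statement that we need.

\begin{lem}
\label{lem:key}
Let layer $s\geq1$ be complete, let $C$ be admissible, and put $r:=r(C)$.

(i) We have $r\leq\max\{s,\ m-s-t\}$.

(ii) Suppose that $r=s>m-s-t$ and that some layer $\sigma<s$ is complete. Then $t=1$, $m=2s$ and $s\geq3$. Moreover, $[m]$ can be partitioned into $s$ pairs so that every user knows exactly one message of some pair.
\end{lem}

\begin{proof}
Let $B$ be a key of size $r$ and let $I:=[m]\setminus B$. For $y\in B$, the set $B\setminus\{y\}$ is not a key, so two distinct tuples $c^y,\hat c^y\in C$ agree on it. They differ at $y$ because $B$ is a key. Define
\[
M_y:=\{i\in I:c^y_i=\hat c^y_i\}.
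\]
For $Y\subseteq B$, the coordinates at which $c^y$ and $\hat c^y$ agree for all $y\in Y$ form the set
\[
F(Y):=(B\setminus Y)\cup M(Y),\qquad|F(Y)|=r-\varphi(Y).
\]
By~\eqref{eq:admissible}, every $A\in\cA$ satisfies
\begin{equation}
\label{eq:closed}
A\subseteq F(Y)\quad\Longrightarrow\quad D_A\subseteq F(Y).
\end{equation}
If layer $u$ is complete and $|F(Y)|\geq u$, we may apply~\eqref{eq:closed} to a $u$-subset of $F(Y)$ and get $|F(Y)|\geq u+t$. Hence
\begin{equation}
\label{eq:window}
r-\varphi(Y)\notin[u:u+t-1].
\end{equation}

Now enlarge the system by $t-1$ new members, each equal to $I$. The values of the enlarged system have the form $\varphi(Y)+j$ with $Y\subseteq B$ and $j\in[0:t-1]$. By~\eqref{eq:window}, it omits $r-u$ for every complete layer $u$. Its parameters are
\[
b=r+t-1,\qquad h=m-r.
\]

(i) If $r>s$ and $r>m-s-t$, then $1\leq r-s\leq b-h$. Since $r-s$ is omitted, this contradicts Lemma~\ref{lem:FK}.

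(ii) Here $b-h=2s+t-1-m\geq0$. The enlarged system omits $0$ and $s-\sigma\in[1:b]$. By Lemma~\ref{lem:two} it is a matching system with $h\geq3$. No member of a matching system equals $I$, so $t=1$. Then $b=h$ gives $m=2s$ and $s\geq3$. The sets $P_y:=\{y\}\cup(I\setminus M_y)$, for $y\in B$, partition $[m]$ into pairs, and $F(Y)=\bigcup_{y\notin Y}P_y$. So every union of pairs, including the empty one, has the form $F(Y)$. No user can equal such a set, by~\eqref{eq:closed}, because $D_A$ is nonempty and disjoint from $A$. Thus every user contains exactly one element of some pair.
\end{proof}

We can now prove Theorem~\ref{thm:layers}. Take a centralized code, let $C$ be the admissible set from Lemma~\ref{lem:fiber}, and put $r:=r(C)$. By Lemma~\ref{lem:key}(i), one of the following three cases holds.

\subsection{Case $r\leq s-1$}
Lemma~\ref{lem:simulate} gives a zero-error decentralized code of at most $\rho(C)+\log(2m\kappa)$ bits.

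\subsection{Case $s\leq r\leq m-s-t$}
Here $m\geq2s+t$, so by~\eqref{eq:hyp} no user has more than $s$ messages. Each message is known to some user, since $s\geq1$. Let the users send $w_1,\dots,w_{s+t}$ uncoded. Every user gets at least $t$ new messages. By~\eqref{eq:rho}, the number of bits is $(s+t)\kappa\leq(m-r)\kappa\leq\rho(C)$.

\subsection{Case $r=s>m-s-t$}
For part~(a), take the pairs from Lemma~\ref{lem:key}(ii). As $s\geq2$, each pair is known to some user, which sends the sum of its two messages. Every user knows exactly one message of some pair and decodes the other. This suffices because $t=1$. The number of bits is $s\kappa=(m-r)\kappa\leq\rho(C)$.

Under the assumptions of part~(a), all three cases thus give a zero-error decentralized code of at most $\rho(C)+\log(2m\kappa)$ bits. With Lemma~\ref{lem:fiber} this proves~\eqref{eq:finite}. Dividing by $\kappa$ and letting $\kappa\to\infty$ gives $\ldec\leq\lcen$. If the centralized code is linear, each case gives a linear code with the same $(q,f)$ and at most $\rho(C)\leq L$ symbols. This proves part~(a).

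For part~(b), only the present case needs a different argument. Take a key $B$ of size $s$ and any $y\in B$. Let $C'$ consist of the tuples of $C$ that have the most frequent value at coordinate $y$. Then $C'$ is admissible, $B\setminus\{y\}$ is a key of $C'$, and $\rho(C')\leq\rho(C)+\kappa$. Applying Lemma~\ref{lem:simulate} to $C'$ gives~\eqref{eq:finite} with $\kappa$ added to the right side. Hence $\ldec\leq\lcen+1$.

\section{Proof for Theorem~\ref{thm:complete}}
\label{sec:complete}

Let $s:=\max S\geq1$. Lemma~\ref{lem:fiber}, inequality~\eqref{eq:rho} and Lemma~\ref{lem:key}(i) recover the bound of~\cite{LTcen},
\begin{equation}
\label{eq:single}
\lcen\geq\min\{s+t,\ m-s\}.
\end{equation}
The cases with $|S|=1$ were solved in~\cite{LTdec}. We give short proofs of them under the error criterion of Section~\ref{sec:model}.

\subsection{Case $|S|\geq2$}
Layers $s$ and $\min S<s$ are complete, and no user has more than $s$ messages. Theorem~\ref{thm:layers}(a) gives $\ldec=\lcen$.

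\subsection{Case $S=\{s\}$ with $s<m-t$}
It suffices to meet~\eqref{eq:single} with a decentralized code. If $s+t\leq m-s$, send $s+t$ messages uncoded.

Otherwise $t+1\leq m-s<s+t$. For $2^\kappa\geq s+t$, take a systematic generator matrix of a Reed--Solomon code over $\F_{2^\kappa}$ of length $s+t$ and dimension $m-s$. Send its product with the column $w_{[s+t]}$. Each row has at most $(s+t)-(m-s)+1\leq s$ nonzero entries, so some user can compute the corresponding symbol. Every user lacks at least $t$ and at most $m-s$ of the messages $w_{[s+t]}$. It recovers all of them, because any $m-s$ columns of the matrix are independent.

\subsection{Case $S=\{m-t\}$}
Here $s=m-t$ and $n=\binom mt\geq2$. Each user must decode all $t$ messages that it lacks. A central transmitter meets~\eqref{eq:single} by applying a $t\times m$ Reed--Solomon generator matrix to $w$, so $\lcen=t$.

\subsubsection{Converse}
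Given $w_A$, the output of user $A$ depends only on the $L-L_A$ bits sent by the other users. It is therefore correct with probability at most $2^{L-L_A-t\kappa}$. Hence $L-L_A\geq t\kappa+\log(1-\epsilon)$. Summing over the users gives
\[
(n-1)L\geq n\bigl(t\kappa+\log(1-\epsilon)\bigr),
\]
so $\ldec\geq nt/(n-1)$.

\subsubsection{Achievability}
Split each message into $n-1$ symbols of a field of characteristic two. Each user sends $t$ linear combinations of all the symbols it knows, so the code-length is $nt/(n-1)$. Treat the coefficients as distinct indeterminates. From the other users, user $A$ receives $t(n-1)$ equations in its $t(n-1)$ unknown symbols.

The number of users that know at least one of $z$ given messages is $\nu(z):=n-\binom{m-z}{s}$. The increments $\nu(z+1)-\nu(z)=\binom{m-z-1}{s-1}$ are nonincreasing, $\nu(0)=0$, and $\nu(t)=n-1$. Hence $t\nu(z)\geq z(n-1)$ for $z\in[0:t]$.

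Consider a set of unknowns of user $A$ that come from exactly $z$ messages. It has at most $z(n-1)$ elements, and $t\nu(z)$ of the received equations involve at least one of them. By Hall's theorem, the unknowns can be matched to distinct equations in which they occur. So the determinant of the system at user $A$ is a nonzero polynomial. Over every sufficiently large field, the coefficients can be chosen to make the product of these $n$ determinants nonzero. All users then decode without error.

\section{Proof for Theorem~\ref{thm:converse}}
\label{sec:converse}

By Theorem~\ref{thm:complete}, it is enough to study $\lcen$.

\subsection{Case $t=1$, $m=2s$, All Elements of $S$ Odd}
Inequality~\eqref{eq:single} gives $\lcen\geq s$. To achieve it, send $w_{2j-1}+w_{2j}$ for $j\in[s]$. A user with an odd number of messages knows exactly one term of some sum and decodes the other.

\subsection{Remaining Cases}
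Let $C$ be any admissible set, and suppose that $r(C)=s>m-s-t$. By Lemma~\ref{lem:key}(ii), $t=1$, $m=2s$, and there is a partition of $[m]$ into pairs such that no user is a union of pairs. Every even number in $[0:m]$ is the size of a union of pairs. So $S$ has no even element, which is the previous case.

Together with Lemma~\ref{lem:key}(i), this shows that in the remaining cases
\[
r(C)\leq\max\{s-1,\ m-s-t\}.
\]
Lemma~\ref{lem:fiber} and~\eqref{eq:rho} now give
\[
\Lcen(\kappa,\epsilon)\geq\kappa\min\{s+t,\ m-s+1\}+\log(1-\epsilon),
\]
which proves~\eqref{eq:converse}. If $m\geq2s+t-1$, the minimum is $s+t$, and uncoded transmission attains it.

\section{Conclusion}
\label{sec:conclusion}

Among the complete--$S$ PICOD$(t)$ problems with $S\neq\{0\}$, a central transmitter shortens the optimal code only for $S=\{m-t\}$. This is the one problem in which no user has a choice of what to decode. The equality extends to all problems with two complete layers that satisfy~\eqref{eq:hyp}. We have not determined the common optimal code-length for general $S$. For problems that satisfy~\eqref{eq:hyp} with a single complete layer and further users, we have bounded the cost of decentralization by one transmission, and we leave open when that cost is zero.

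\end{document}
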